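# An $n^{1/6+\varepsilon}$-Approximation for Excess Bipartite Modularity Density, with a Conditionally Optimal Exponent

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Excess bipartite modularity density (EBMD) is a co-clustering objective designed to keep small co-clusters from being merged. To our knowledge, no multiplicative guarantee has been published for it. We study EBMD maximization on unweighted bipartite networks with $n$ nodes and no attribute constraints. For every fixed $\varepsilon>0$, we prove that a deterministic polynomial-time algorithm achieves ratio $n^{1/6+\varepsilon}$. We also prove that no polynomial-time algorithm achieves ratio $n^{1/6-\varepsilon}$, assuming that community recovery is hard below the Kesten–Stigum threshold in block models with slightly fewer than $\sqrt n$ communities. The upper bound uses a compactness argument and gives no explicit degree for the running time.

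## 1 INTRODUCTION

Co-clustering divides a bipartite network, such as a network of users and products, into groups whose two sides are densely connected. Bipartite modularity [3] is a standard objective for this task, but it has a resolution limit [12]: it merges small groups that should stay apart. Kim et al. [18] therefore introduced EBMD, which weights each co-cluster by the amount by which its density exceeds that of the network. Their Attributed Bipartite Co-clustering (ABC) problem maximizes EBMD under a similarity constraint on node attributes.

Their three algorithms are heuristics, and their hardness reduction gets its difficulty from the similarity constraint. This leaves a basic question open: *how well can the objective itself be optimized?*

The first challenge is that co-clusters compete for nodes. The leading term of EBMD for a co-cluster $(S,T)$ with $l$ edges is $l^2/(|S||T|)$. One co-cluster maximizing this term can be found exactly [6]. A good packing, however, needs co-clusters with a large value *per node used*, on both sides at once. This is a densest-subgraph problem with a convex size penalty [17].

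The second challenge is that EBMD subtracts the density of the network. A large set of ordinary density is worthless, so it cannot serve as a substitute for a small dense set that is hard to find.

Our contributions are the following.

1. **Approximation.** For every fixed $\varepsilon>0$, EBMD maximization without attribute constraints has a polynomial-time $n^{1/6+\varepsilon}$-approximation (Theorem 1). This covers the full objective, including its null-model term, and assumes nothing about the optimal co-clusters.
2. **A matching conditional lower bound.** Finding an $n^{1/6-\varepsilon}$-approximate solution would recover half of the communities of a block model below the Kesten–Stigum threshold (Theorem 2). Recovery in this regime is provably hard for low-degree polynomials [9].
3. **A method for finding dense subgraphs.** We show that the answers to a fixed finite list of counting queries always include a sufficiently good co-cluster (Theorem 3). As a by-product, the ratio for maximizing $|E(W)|/|W|^{3/2}$ in unweighted graphs improves from the $O(n^{1/4})$ of [17] to $O(n^{1/12+\varepsilon})$.

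## 2 THEORETICAL ANALYSIS

This section defines the objective and relates it to the discrepancy of the network.

### 2.1 Excess bipartite modularity density

Let $G=(U,V,E)$ be a simple bipartite network with $n$ nodes and $m\ge1$ edges. A *co-cluster* is a pair $c=(S,T)$ of nonempty sets $S\subseteq U$ and $T\subseteq V$. A *family* is a possibly empty set of node-disjoint co-clusters. As in [18], a family need not cover all nodes.

**Table 1: Notations**

| Notation | Description |
|---|---|
| $p$ | network density $m/(\lvert U\rvert\lvert V\rvert)$ |
| $l_c$ | number of edges between $S$ and $T$ |
| $\rho_c$ | density $l_c/(\lvert S\rvert\lvert T\rvert)$ |
| $X_c$ | excess density $\rho_c-p$ |
| $z_c$ | excess edges $l_c-p\lvert S\rvert\lvert T\rvert$ |
| $w(c)$ | weight $\rho_c l_c=\rho_c^2\lvert S\rvert\lvert T\rvert$ |
| $\mathrm{vol}(S)$ | sum of the degrees of the nodes of $S$ |

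**Definition 1.** *(EBMD [18]).* The value of a co-cluster is
$$\mathrm{val}(c)=X_c\Big(l_c-X_c\,\frac{\mathrm{vol}(S)\,\mathrm{vol}(T)}{m}\Big).$$
The EBMD of a family is its total value divided by $m$.

If $\mathrm{val}(c)>0$, then $X_c>0$, the bracket is positive, and
$$\mathrm{val}(c)\le X_cl_c=\rho_cz_c. \tag{1}$$

### 2.2 Discrepancy

Let $M_{uv}=\mathbf 1[uv\in E]-p$. The *discrepancy* $\Gamma$ is the maximum of $\sigma^\top M\sigma'$ over $\sigma\in[-1,1]^U$ and $\sigma'\in[-1,1]^V$.

**Lemma 1.** *(a) Every family satisfies $\sum_c z_c\le\Gamma$. (b) If $p\le1/2$, then $\Gamma\ge m/(8\max(1,\sqrt{pn}))$.*

*Proof.* (a) Give each co-cluster an independent random sign, shared by all its nodes, and give every other node $0$. The expectation of $\sigma^\top M\sigma'$ is $\sum_c z_c$.

(b) Let $d_u$ be the degree of $u$, and let $d=p|V|\le pn$. Suppose the nodes of $U$ with $d_u>2d$ carry at least half of the edges. Taking $\sigma'=\mathbf 1$ gives $\Gamma\ge\sum_u|d_u-d|\ge m/4$. Otherwise, take random signs $\sigma'$. Row $u$ of $M$ has Euclidean norm at least $\sqrt{d_u}/2$, so Khintchine's inequality gives
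$$\Gamma\ge\frac1{2\sqrt2}\sum_u\sqrt{d_u}\ge\frac1{2\sqrt2}\cdot\frac{m/2}{\sqrt{2d}}=\frac m{8\sqrt d}.\qquad\square$$

## 3 PROBLEM DEFINITION

**Problem definition 1.** *(EBMD maximization).* Given $G$, output a family of maximum total value. We denote this maximum by OPT.

This is the ABC problem when its similarity constraint is vacuous: all nodes on a side are similar, and the required number $\mu$ of similar nodes is $0$.

**Theorem 1.** *For every fixed $\varepsilon>0$, there is a deterministic polynomial-time algorithm that outputs a family of total value at least $\mathrm{OPT}/n^{1/6+\varepsilon}$.*

We first show why a smaller exponent should not be expected. Let $\mathrm{SBM}_\delta$ be the following random graph on $N$ nodes. Each node independently joins a uniformly random one of $K=\lfloor N^{1/2-\delta}\rfloor$ communities. Edges appear independently, with probability $q=N^{-1/6-2\delta}$ inside communities and $r=N^{-1/3}$ between them.

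**Hypothesis 1.** *For every fixed $\delta\in(0,1/100]$, no randomized polynomial-time algorithm labels a third of the nodes of $\mathrm{SBM}_\delta$ correctly, up to renaming the communities, with probability $1-o(1)$.*

The signal-to-noise ratio of this model is $(1+o(1))\,q^2N/(K^2r)=\Theta(N^{-2\delta})$. It is far below the Kesten–Stigum threshold $1$, the conjectured limit of efficient recovery [10, 9]. Chin et al. [9, Theorem 1.3] prove that here polynomials of degree $N^{\Omega(1)}$ have vanishing correlation with the event that two given nodes share a community.

**Theorem 2.** *Under Hypothesis 1, for every fixed $\varepsilon>0$, no polynomial-time algorithm always outputs a family of total value at least $\mathrm{OPT}/n^{1/6-\varepsilon}$.*

*Proof.* Suppose such an algorithm exists. We may assume $\varepsilon\le1/10$. Put $\delta=\varepsilon/10$ and $k=N/K$, and let $\tilde O$ hide powers of $\log N$.

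Split the nodes into fixed halves $U$ and $V$. View the graph as the union of a $G(N,r)$ graph and extra edges inside communities. For $S\subseteq U$ and $T\subseteq V$, let $l^0$ and $l^1$ count the two kinds of edges between them. Write $s=|S|+|T|$ and $\Pi=|S||T|$, and let $S_i,T_i$ be the parts in community $i$.

Bernstein's inequality and union bounds give the following with probability $1-o(1)$. For the second item, note that there are at most $N^s$ pairs $(S,T)$ for each $s$.

- Each community has $(1+o(1))k/2$ nodes on each side and $\Theta(qk^2)$ edges between its sides. All degrees are $O(rN)$.
- All pairs $(S,T)$ satisfy $|l^0-r\Pi|=\tilde O(\sqrt{r\Pi s}+s)$ and $l^1\le2q\sum_i|S_i||T_i|+\tilde O(s)$.
- Two nodes of one community have at least $q^2k/4$ common neighbors in its $U$-part. Two nodes of different communities have $\tilde O(1)$ common neighbors in any one community, since $qrk=o(1)$.

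We recover and delete one community per round, for $\lfloor K/2\rfloor$ rounds. In each round, run the algorithm on the remaining $U$–$V$ network. Its density satisfies $|p-r|=\tilde O(\sqrt{r/N})$.

Each remaining community $c$ has $X_c=\Theta(q)$ and $X_c\mathrm{vol}(S)\mathrm{vol}(T)/m=O(rqk^2)=o(l_c)$. Hence $\mathrm{OPT}=\Omega(Kq^2k^2)=\Omega(N^{7/6-3\delta})$, and the output has value $\Omega(N^{1+7\delta})$. Let $c=(S,T)$ be the output co-cluster maximizing $\mathrm{val}(c)/s$. By (1),
$$z_c^2/\Pi+pz_c=\Omega(N^{7\delta}s).$$

We have $z_c\le z_1+z_2+z_3$, where
$$z_1=2q\sum_i|S_i||T_i|,\qquad z_2=\tilde O(\sqrt{r\Pi s}),\qquad z_3=\min(\Pi,\tilde O(s)).$$
The error $|p-r|\Pi$ is absorbed in $z_2$ because $\Pi\le Ns$. Since $qrk=o(1)$ and $r^3N=1$, each of $pz_1$, $pz_2$, $pz_3$, $z_2^2/\Pi$ and $z_3^2/\Pi$ is $\tilde O(s)$. So $z_1^2/\Pi=\Omega(N^{7\delta}s)$. Put $\sigma=\max_i|S_i|$. From $z_1\le2q\sigma|T|$ and $s\ge|T|$ we get, for large $N$,
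$$q^2\sigma^2\ge N^{6\delta}|S|. \tag{2}$$

Now use the edges inside $U$. For $u\in U$, let $f(u)$ be the number of neighbors of $u$ in $S$, minus $r|S|$. Suppose for the moment that these edges are independent of $S$, given the communities. Hoeffding's inequality and (2) then give, with probability $1-N^{-\omega(1)}$,
$$f(u)=(q-r)|S_i|+o(q\sigma)\quad\text{for all } i \text{ and all } u \text{ in community } i.$$
Let $Y=\{u:f(u)\ge\frac12\max f\}$. This set contains the $U$-part of every community with $|S_i|=\sigma$. It meets only communities with $|S_i|\ge\sigma/3$, and by (2) there are at most $3|S|/\sigma\le3q^2kN^{-6\delta}$ of those.

Join two nodes if they have at least $q^2k/4$ common neighbors in $Y$. Nodes of different communities are never joined, and every community with $|S_i|=\sigma$ becomes a connected component. These are exactly the components containing the most nodes of $S$. Output and delete the one that contains the smallest-numbered node.

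It remains to justify independence. Consider the ideal process that makes the same selection using the true communities. It depends only on the communities and the $U$–$V$ edges, so the independence holds for all of its sets $S$. By a union bound over rounds, the real process follows the ideal one with probability $1-o(1)$. It then labels $(1/2-o(1))N$ nodes correctly, contradicting Hypothesis 1. $\square$

**Remark 1.** Theorem 2 concerns finding a family, as opposed to estimating OPT. It also holds for ABC with any fixed $\mu$: declare all nodes on a side similar, so that the planted family is feasible.

**Overview of our solution.** Section 4 finds one co-cluster that is dense and has large weight per node. Section 5 packs such co-clusters. Section 6 accounts for the excess density and the null-model term, and proves Theorem 1.

## 4 QUERY-BASED ALGORITHM

In Sections 4 and 5, $n\ge2$ is a given upper bound on the number of nodes.

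**Definition 2.** *(Counting query).* A counting query is a formula built from $u\in U$, $v\in V$, $uv\in E$ and equality. It may use Boolean connectives and the quantifiers "at least $n^q$ tuples satisfy …" for rational $q\ge0$.

There are countably many counting queries, and we fix an enumeration of them. One free variable of each query is distinguished, and the others are *parameters*.

**Example 1.** With a parameter $z\in V$, one query defines the set $S$ of neighbors of $z$. Another defines the set of nodes with at least $n^{1/4}$ neighbors in $S$.

The query-based algorithm $\mathrm{QA}_j$ considers every pair among the first $j$ queries and every assignment of nodes to their parameters. It lists the resulting sets $S\subseteq U$ and $T\subseteq V$ as a co-cluster whenever both are nonempty. If $n\le j$, it lists all co-clusters.

**Definition 3.** *(Good co-cluster).* A co-cluster $c=(S,T)$ is $(\tau,g_U,g_V)$-good if $\rho_c\ge\tau$, $\rho_c^2|S|\ge g_U$ and $\rho_c^2|T|\ge g_V$.

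**Theorem 3.** *For every $\gamma>1/6$ there is a $j$ with the following property. Let $\tau\in(0,1]$ and $g_U,g_V>0$ satisfy*
$$\max\big(|U|/g_U,\ |V|/g_V\big)\le\min\big(n,\ \sqrt n\,\tau^{-3/2}\big). \tag{3}$$
*If $G$ has an $(n^\gamma\tau,n^\gamma g_U,n^\gamma g_V)$-good co-cluster, then $\mathrm{QA}_j$ lists a $(\tau,g_U,g_V)$-good one.*

The proof compares two measures of uncertainty about an edge of the hidden co-cluster. One measure, $H$, uses only what queries can see. The other, $h$, may also refer to the hidden co-cluster. We raise a parameter $t$ from $0$ to $1$ and fix more query parameters whenever that increases $h-tH$. If the queries never give a good co-cluster, the resulting inequalities are inconsistent.

### 4.1 Dimensions

We may assume $\gamma\le1$. We may also assume $\tau\ge n^{-3}$, because a co-cluster with an edge has density at least $n^{-2}$.

Suppose Theorem 3 fails. Then for each $j$ there is a counterexample with $n=n_j>j$ and a hidden co-cluster $(S^\circ,T^\circ)$ that meets the hypothesis. Take the ultraproduct of these networks along a nonprincipal ultrafilter. Limits and the phrase "almost all $j$" refer to this ultrafilter. Put
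$$\beta=\lim\log_n(1/\tau),\qquad\lambda_U=\lim\log_ng_U,\qquad\lambda_V=\lim\log_ng_V.$$
These limits are finite, since $n^{-3}\le\tau\le1$ and $1/n\le g_U,g_V\le n$.

For an ultraproduct $Y$ of sets $Y_j$ of tuples, let $\dim Y=\lim\log_n|Y_j|$. The dimension of a finite union is the largest dimension of its members. We use the standard *saturation* property: countably many such sets have a common point if every finite subcollection does.

Let $Z$ be a countable set of nodes of the ultraproduct. A set of tuples is *$Z$-definable* if it is defined by one counting query with parameters from $Z$. For a finite tuple $w$, put
$$H(w|Z)=\inf\{\dim Y: w\in Y,\ Y\text{ is }Z\text{-definable}\}.$$
Define $h(w|Z)$ in the same way, but let queries also test membership in $S^\circ$ and $T^\circ$. We write $Zw$ for $Z$ together with the entries of $w$.

Clearly $0\le h\le H$, and $H\le1$ for a single node. Both functions are nonincreasing in $Z$. They are continuous along increasing unions, because a query has finitely many parameters. The next facts are standard for coarse pseudofinite dimension [15, 4].

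**Lemma 2.** *The following hold for $H$, and likewise for $h$ with its larger class of queries.*

*(a) (Chain rule.) $H(ww'|Z)=H(w|Zw')+H(w'|Z)$.*

*(b) (Independent copy.) For countable $Z\subseteq Z'$ and any $w$, there is a $w'$ that lies in the same $Z$-definable sets as $w$ and has $H(w'|Z')=H(w|Z)$.*

*Proof.* (a) For a $Z$-definable set $Y$ of pairs, let $Y_{w'}$ be its fiber over $w'$. Suppose $w\in Y_{w'}$ and $\dim Y_{w'}<q$ with $q$ rational, and let $Y'\ni w'$ be $Z$-definable. Restrict $Y$ to those fibers over $Y'$ that have size below $n^q$. The result is $Z$-definable, contains $(w,w')$, and has dimension at most $q+\dim Y'$. This proves "$\le$".

Conversely, let $(w,w')\in Y$, and let $q\ge0$ be rational with $q=0$ or $q<H(w|Zw')$. The points whose fiber has size at least $n^q$ form a $Z$-definable set. It contains $w'$ and has dimension at most $\dim Y-q$. This proves "$\ge$".

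(b) Require $w'$ to lie in every $Z$-definable set containing $w$, and to avoid every $Z'$-definable set of dimension below $H(w|Z)$. Any finitely many of these requirements can be met, so saturation applies. $\square$

Put $I_H(w;w'|Z)=H(w|Z)-H(w|Zw')$, and define $I_h$ likewise. By the chain rule, these are symmetric and obey the usual identities for mutual information. A copy taken for $h$ also lies in the same ordinary $Z$-definable sets as the original, so it has the same $H$-values over subsets of $Z$.

**Definition 4.** *(Profile).* The profile of an edge $(u,v)$ over $Z$ consists of
$$x=H(u|Z)-\lambda_U,\qquad y=H(v|Z)-\lambda_V,\qquad I=I_H(u;v|Z),$$
$$a=x-2I,\qquad b=y-2I.$$
A star, as in $a^*$, denotes the same expression with $h$ in place of $H$.

By (3), every profile satisfies
$$x,y\le\min\big(1,\ (1+3\beta)/2\big). \tag{4}$$

**Lemma 3.** *Every profile has $I\ge\beta$ or $\min(a,b)\le0$.*

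*Proof.* Suppose not. Choose $Z$-definable sets $S\subseteq U$ and $T\subseteq V$ containing $u$ and $v$, with dimensions within $\xi$ of $H(u|Z)$ and $H(v|Z)$. The edges between them form a $Z$-definable set containing $(u,v)$, so its dimension is at least $H(uv|Z)$. Hence the density $\rho$ of $(S,T)$ satisfies
$$\lim\log_n\rho\ge-I-2\xi,\qquad\lim\log_n(\rho^2|S|)\ge\lambda_U+a-4\xi,$$
and similarly for $T$. For small $\xi$, the co-cluster is good for almost all $j$. It is defined by two fixed queries, so $\mathrm{QA}_j$ lists it for almost all $j$. This contradicts the choice of the counterexamples. $\square$

Let $E^\circ=E\cap(S^\circ\times T^\circ)$. By saturation, we can fix an edge $(u,v)\in E^\circ$ with $h(uv|\emptyset)=\dim E^\circ$. We have $h(u|\emptyset)\le\dim S^\circ$ and $h(v|\emptyset)\le\dim T^\circ$. Also $a^*=2h(uv)-h(u)-2h(v)-\lambda_U$, and symmetrically for $b^*$. Thus, over $Z=\emptyset$,
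$$a^*\ge\gamma,\qquad b^*\ge\gamma,\qquad I^*\le\beta-\gamma. \tag{5}$$

### 4.2 A chain of parameter sets

Write $\Phi_t=h-tH$, and fix an integer $k$ with $4/k<\gamma-1/6$.

**Lemma 4.** *There are countable sets $\emptyset=Z_0\subseteq\dots\subseteq Z_k$ such that, with $Z(t)=Z_{\lfloor kt\rfloor}$, the following hold for all $t\in[0,1]$, $o\in\{u,v\}$ and finite tuples $w$:*
$$I_h(o;w|Z(t))-t\,I_H(o;w|Z(t))\ge-1/k, \tag{6}$$
$$\Phi_t(uv|Z(t))\ge h(uv|\emptyset)-\int_0^tH(uv|Z(s))\,ds, \tag{7}$$
$$\Phi_t(o|Z(t))\le h(o|\emptyset)-\int_0^tH(o|Z(s))\,ds+1/k. \tag{8}$$

*Proof.* Call $Z$ *$t$-stable* if no countable superset has larger $\Phi_t(uv|\cdot)$.

Every countable $Z$ has a $t$-stable superset on which $\Phi_t(uv|\cdot)$ is at least as large. To see this, enlarge the set repeatedly without decreasing $\Phi_t(uv|\cdot)$. At step $i$, come within $2^{-i}$ of the supremum over all countable supersets of the current set. By continuity, the union is $t$-stable.

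Stability passes to the endpoints: if $Z$ is $t$-stable, then
$$\Phi_t(o|Z')\le\Phi_t(o|Z)\quad\text{for all countable }Z'\supseteq Z. \tag{9}$$
By continuity and symmetry, it suffices to treat $o=u$ and $Z'=Zw$. Let $w'$ be an $h$-copy of $w$ over $Zu$ that is independent of $v$, as in Lemma 2(b). Then $h(v|Zuw')=h(v|Zu)$ and $H(v|Zuw')\le H(v|Zu)$, so $\Phi_t(v|Zuw')\ge\Phi_t(v|Zu)$. Stability gives $\Phi_t(uv|Zw')\le\Phi_t(uv|Z)$. Subtracting yields $\Phi_t(u|Zw)=\Phi_t(u|Zw')\le\Phi_t(u|Z)$.

The set $Z_0=\emptyset$ is $0$-stable. Let $Z_i$ be an $(i/k)$-stable superset of $Z_{i-1}$, constructed as above. For $t\in[i/k,(i+1)/k]$ and $Z'\supseteq Z_i$, (9) gives
$$\Phi_t(o|Z')-\Phi_t(o|Z_i)\le\big(H(o|Z_i)-H(o|Z')\big)/k.$$
This implies (6). It also shows that the jumps of $t\mapsto\Phi_t(o|Z(t))$ up to any time sum to at most $1/k$. The jumps of $\Phi_t(uv|Z(t))$ are nonnegative by construction. Between jumps, each function has derivative $-H$. Integrating gives (7) and (8). $\square$

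From now on, $x,y,I,a,b$ denote the profile of $(u,v)$ over $Z(t)$. They are right-continuous step functions of $t$, and $x,y$ are nonincreasing. Define
$$P(t)=\frac16-\int_0^ta,\qquad Q(t)=\frac16-\int_0^tb,\qquad R(t)=\beta-\frac16-\int_0^tI.$$
Combining (5), (7) and (8) loses at most $3/k$ for $a$ and $b$, and at most $2/k$ for $I$. By the choice of $k$,
$$a^*-ta>P+\tfrac1k,\qquad b^*-tb>Q+\tfrac1k,\qquad I^*-tI<R-\tfrac1k. \tag{10}$$

### 4.3 Constraints from common neighbors

Put $\iota=\min(I,\beta)$ and $\Delta=I-b$, and write $s_+=\max(s,0)$. Call a time $t$

- *open* if $\min(x,y)>2\beta$;
- *$U$-thin* if $x\le2\iota$, and *$V$-thin* if $y\le2\iota$.

By Lemma 3, open times have $I\ge\beta$, and every other time is thin on at least one side. The open times form an initial interval. At $U$-thin times $a\le0$, and at $V$-thin times $b\le0$.

**Lemma 5.** *There are numbers $\kappa$ and $J\ge0$, depending only on $Z(t)$, such that at every time*
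$$P<(1-t)\kappa-tJ\qquad\text{and}\qquad tJ<R. \tag{11}$$
*At $U$-thin times they also satisfy*
$$\kappa\le J+\Delta_+, \tag{12}$$
$$\kappa\le\max\big(\iota/2,\ \iota-t(b+I)-Q\big). \tag{13}$$
*The same statement holds with the two sides exchanged.*

*Proof.* We suppress the conditioning on $Z=Z(t)$. Let $v'$ be an $h$-copy of $v$ over $Zu$ that is independent of $v$. It is another neighbor of $u$. Put
$$\kappa=H(u|vv')-\lambda_U,\qquad J=I_H(v;v'|u).$$
Thus $\kappa$ measures the number of common neighbors of $v$ and $v'$, and $J^*=0$.

*Proof of (11).* The chain rule gives $\kappa=a-J+I_H(v;v')$ and $\kappa^*=a^*+I_h(v;v')$. Using $\kappa^*\le\kappa$, (6) and (10),
$$(1-t)\kappa\ge\kappa^*-t\kappa\ge a^*-ta+tJ-1/k>P+tJ.$$
Applying (6) with $o=v$ and $w=(u,v')$ gives
$$I^*-tI-tJ\ge-1/k. \tag{14}$$
Together with (10), this gives $tJ<R$.

*Proof of (12).* Let $u'$ be an $H$-copy of $u$ over $Zvv'$ that is independent of $u$. It is adjacent to both $v$ and $v'$. Put $x'=H(u'|u)-\lambda_U$, so $x'\le x\le2\iota$. Then
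$$I_H(u';v|u)+I_H(u';v'|u)\le I_H(u';vv'|u)+J=x'-\kappa+J.$$
So one of the edges $(u',v)$ and $(u',v')$ has a profile over $Zu$ with $2I'\le x'-\kappa+J$. This profile has $y'=y-I=b+I$, and therefore
$$a'\ge\kappa-J,\qquad b'\ge b+I-x'+\kappa-J\ge\kappa-J-\Delta.$$
If $\kappa-J>\Delta_+$, then $a',b'>0$ and $I'<x'/2\le\beta$. This contradicts Lemma 3.

*Proof of (13).* By $H\ge h$, (10) and (14),
$$H(v'|uv)-\lambda_V\ge h(v|u)-\lambda_V=b^*+I^*\ge t(b+I)+Q.$$
Hence the profile of the edge $(u,v')$ over $Zv$ satisfies
$$x'=x-I\le\iota,\qquad I'=x'-\kappa,\qquad a'=2\kappa-x',\qquad b'\ge t(b+I)+Q-I'.$$
Apply Lemma 3. If $I'\ge\beta$, then $\kappa\le0$. If $a'\le0$, then $\kappa\le\iota/2$. If $b'\le0$, then $\kappa\le\iota-t(b+I)-Q$. $\square$

### 4.4 Proof of Theorem 3

By (11), $R>0$ at all times and $P(1)<0$. Let $t_0\in(0,1)$ be the first zero of $\min(P,Q)$. Recall from (4) that $a,b\le1-2I$ always. At open times we also have
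$$a,b\le\min\Big(1-2\beta,\ \frac{1-\beta}2\Big),\qquad a-I,\ b-I\le\frac{1-3\beta}2. \tag{15}$$

**Claim.** *Every thin time $t<t_0$ has $\max(a,b)\le I$, and consequently $a_++b_+\le1/3$.*

The consequence holds because $\min(a,b)\le0$ and $\min(I,1-2I)\le1/3$. To prove the claim, take the first violating time $t$, and assume by symmetry that $b>I$. Then $t$ is $U$-thin and $I<1/3$. So $\iota\le\bar\beta$, where $\bar\beta=\min(\beta,1/3)$.

By (12), $\kappa\le J$. Thus (11) gives both $P<(1-2t)\kappa$ and $P<(1-2t)J$. Since $P>0$, we have $t<1/2$.

Suppose first that $\beta\ge1/3$ or $t\le1/3$. Before time $t$ we have $a,b\le(1-\bar\beta)/2$, so
$$P,Q\ge\frac16-\frac{t(1-\bar\beta)}2=\frac{(1-2t)\bar\beta}2+\frac{(1-3\bar\beta)(1-3t)}6\ge\frac{(1-2t)\bar\beta}2.$$
Therefore $\iota-t(b+I)-Q\le(1-2t)(\iota-\bar\beta/2)\le\bar\beta/2$, and (13) gives $\kappa\le\bar\beta/2$. Then $P<(1-2t)\bar\beta/2$, a contradiction.

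Otherwise $\beta<1/3$ and $1/3<t<1/2$, so $P<(1-2t)J\le tJ<R$. But (15) gives
$$P-R=\frac13-\beta-\int_0^t(a-I)\ge(1-3\beta)\Big(\frac13-\frac t2\Big)>0.$$
This proves the claim.

By symmetry, assume $Q(t_0)=0$. Let $[0,\theta)$ be the set of open times before $t_0$.

**Case 1: $\beta\le1/3$.** From $R(t_0)>0$ we get $\beta\theta<\beta-1/6$, so $\theta<1/2$. By (15) and the claim,
$$Q(t_0)-R(t_0)\ge(1-3\beta)(1/3-\theta/2)\ge0.$$
Thus $Q(t_0)>0$, a contradiction.

In the remaining cases, $a,b\le1/3$ before $t_0$. Hence $Q(t)\ge(1-2t)/6$ on $[0,t_0]$, and $t_0\ge1/2$.

**Case 2: $\beta\ge5/12$.** Open times have $a,b\le1/6$. So $a+b\le1/3$ at all times before $t_0$, and $P(t_0)\ge(1-t_0)/3$.

Just before $t_0$ we have $b>0$. These times are not open, since otherwise all earlier times are open and $Q(t_0)\ge(1-t_0)/6>0$. So they are $U$-thin, with $I<1/2$. Let $t\uparrow t_0$ in (13). Since $t_0\ge1/2$, we get $\kappa\le\iota/2<1/4$. Now (11) gives $P(t_0)\le(1-t_0)/4$, a contradiction.

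**Case 3: $\beta=1/3+\eta$ with $0<\eta<1/12$.** Since $R(t_0)>Q(t_0)$,
$$\int_0^{t_0}\Delta<\eta. \tag{16}$$
Open times have $\Delta\ge3I-1\ge3\eta$, and thin times have $\Delta\ge0$. So $\theta<1/3$. For $t\in[\theta,t_0]$, put
$$\zeta=\frac16-\theta(1-2\beta)=\frac{1-2\theta}6+2\eta\theta,\qquad A(t)=\int_\theta^ta_+,\qquad B(t)=\int_\theta^tb_+.$$
Then $0<\zeta\le1/6$, $P\ge\zeta-A$, $B(t_0)\ge\zeta$, and $t-\theta\ge3(A+B)$.

Consider a time $t\in[\theta,t_0)$ with $b>0$. It is $U$-thin, and we show that
$$P<(1-2t)_+/6+\Delta/2. \tag{17}$$
If $t\ge1/2$, then (11) and (12) give $P<(1-2t)J+(1-t)\Delta\le\Delta/2$.

If $t<1/2$, we use $I\le(1+\Delta)/3$, which follows from $y=3I-\Delta\le1$. It gives $\iota/2\le1/6+\Delta/2$ and
$$\iota-t(b+I)-Q\le(1-2t)(I-1/6)+t\Delta\le1/6+\Delta/2.$$
So $\kappa\le1/6+\Delta/2$ by (13). Then (11) and (12) give $P<(1-2t)\kappa+t\Delta\le(1-2t)/6+\Delta/2$. This proves (17).

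Put $A_0=A(t_0)$. Since $\zeta-(1-2t)/6\ge(t-\theta)/3\ge A+B$, inequality (17) gives $\Delta\ge2\min(B,(\zeta-A_0)_+)$. As $3b\le1$, at all times in $[\theta,t_0)$ with $b>0$ we have
$$\Delta\ge6b\min\big(B,(\zeta-A_0)_+\big).$$
At times in $[\theta,t_0)$ with $a>0$, we have $b\le0$ and $\Delta\ge I\ge a$. Therefore
$$\int_\theta^{t_0}\Delta\ge A_0+6\int_0^\zeta\min\big(s,(\zeta-A_0)_+\big)\,ds=A_0+3(\zeta^2-A_0^2)_+\ge3\zeta^2,$$
where the last step uses $\zeta\le1/6$. Finally, $\eta<1/12$ gives
$$3\zeta^2\ge\frac{(1-2\theta)^2}{12}+2\eta\theta(1-2\theta)\ge\eta(1-2\theta).$$
Thus $\int_0^{t_0}\Delta\ge3\eta\theta+\eta(1-2\theta)\ge\eta$, contradicting (16). Theorem 3 follows. $\square$

**Corollary 1.** *For every fixed $\varepsilon>0$, the maximum of $|E(W)|/|W|^{3/2}$ over nonempty node sets $W$ of an unweighted graph has a polynomial-time $O(n^{1/12+\varepsilon})$-approximation.*

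*Proof.* Let $\psi$ be the optimum, attained at $W$. Assume $\varepsilon\le1/4$, and put $\gamma=1/6+2\varepsilon$ and $g=4\psi^2/(2n)^\gamma$. If $g<1$, a single edge suffices.

Otherwise pass to the bipartite double cover, where $(W,W)$ has $\rho^2|W|=4\psi^2$. Theorem 3 with $\tau=(2n)^{-3}$ lists a co-cluster $(S,T)$ with $\rho^2s\ge g$, where $s=\min(|S|,|T|)$. On the larger side, keep the $s$ nodes with the most neighbors in the other side. The union of the two sides has at most $2s$ nodes and at least $\rho s^2/2$ edges, so its ratio is $\Omega(\sqrt g)$. $\square$

**Time complexity.** A fixed query is evaluated by a fixed number of nested loops, so $\mathrm{QA}_j$ runs in time $n^{O_j(1)}$. The proof shows that $j$ depends only on $\gamma$, but gives no explicit bound on it.

## 5 GREEDY PACKING ALGORITHM

Fix $\gamma>1/6$ and the $j$ of Theorem 3. The greedy packing algorithm (GPA) receives a network without isolated nodes and a threshold $\tau\in(0,1]$. It returns the family of largest total weight among the following.

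1. Assign each node of the larger side to one of its neighbors. The resulting stars have density $1$ and total weight $\max(|U|,|V|)$.
2. For all positive integers $\alpha_U\le|U|$ and $\alpha_V\le|V|$, and every power of two $L\in[1/n,n^2]$, start with the empty family. Run $\mathrm{QA}_j$ on the unused nodes and add a listed $(\tau,L/\alpha_V,L/\alpha_U)$-good co-cluster. Repeat until none is listed.

**Lemma 6.** *All co-clusters returned by GPA have density at least $\tau$. If their total weight is $F$, then every family whose densities are at least $2n^\gamma\tau$ has total weight*
$$O(n^\gamma\log^3n)\cdot\max\big(F,\ \tau^{3/2}|U||V|/\sqrt n\big).$$

*Proof.* Let such a family have total weight $W$. Replace each member by a sub-co-cluster of maximum weight. Its weight is at least $1$, and its density does not fall, since $\rho^2=w/(|S||T|)$. By maximality, any set of at most a $1/16$ fraction of one side meets at most a quarter of its edges.

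Round $|S|$, $|T|$ and $w$ down to powers of two $s_U$, $s_V$ and $\omega$. Some triple is shared by $K$ members with $K\omega=\Omega(W/\log^3n)$. Put $\alpha_U=Ks_U$ and $\alpha_V=Ks_V$. Let $L$ be the largest power of two not exceeding $K\omega/(8n^\gamma)$, and let
$$L_0=|U||V|\max\big(1/n,\ \tau^{3/2}/\sqrt n\big).$$
If $L<L_0$, we are done, because the stars give $F\ge|U||V|/n$.

Otherwise GPA tries these parameters, and (3) holds throughout that run. Every added co-cluster $(S,T)$ has weight at least $L|S|/\alpha_U$ and at least $L|T|/\alpha_V$.

Suppose the run ends with total weight below $L/32$. Then it has used fewer than $\alpha_U/32$ nodes of $U$ and fewer than $\alpha_V/32$ nodes of $V$. So one of the $K$ members has lost at most a $1/16$ fraction of each side, and keeps at least half of its edges. Its unused part $(S',T')$ has density $\rho'\ge n^\gamma\tau$ and weight at least $\omega/4$. Hence
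$$\rho'^2|S'|\ge\frac{\omega}{8s_V}\ge n^\gamma\frac L{\alpha_V},\qquad\rho'^2|T'|\ge\frac{\omega}{8s_U}\ge n^\gamma\frac L{\alpha_U}.$$
By Theorem 3, the run could not have stopped. So $F\ge L/32$, which proves the lemma. $\square$

**Time complexity.** GPA makes $O(n^3\log n)$ calls to $\mathrm{QA}_j$.

## 6 CUT-AND-PAD ALGORITHM

Two steps turn weight into value. The *cut step* competes with co-clusters whose density is not far above $p$. The *padding step* adds low-degree nodes to the output of GPA so that the null-model term becomes small.

**Lemma 7.** *For $n\ge4096$, a family of value $\Omega(p\Gamma)$ can be found in polynomial time.*

*Proof.* Assume $\Gamma>0$. The deterministic algorithm of Alon and Naor [1] finds sign vectors with $\sigma^\top M\sigma'=\Omega(\Gamma)$. Put $f=\mathbf 1/2+\sigma/4$ and $f'=\mathbf 1/2+\sigma'/4$. Since $\mathbf 1^\top M\mathbf 1=0$, negating both sign vectors if necessary gives $f^\top Mf'\ge\sigma^\top M\sigma'/16$.

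Maximize this expression in $f$ over the integral polytope $\{f\in[0,1]^U:\sum f\ge\lfloor|U|/4\rfloor\}$, and then do the same for $f'$. The value stays positive, so both resulting sets are nonempty. We obtain $c=(S,T)$ with $|S|\ge|U|/8$, $|T|\ge|V|/8$ and $z_c=\Omega(\Gamma)$.

For any co-cluster this large with $X_c>0$,
$$X_c\,\mathrm{vol}(S)\mathrm{vol}(T)/m\le X_cm\le64\,pX_c|S||T|\le64\min(p,X_c)\,l_c.$$
If $\min(p,X_c)\le1/128$, then $\mathrm{val}(c)\ge X_cl_c/2\ge pz_c/2$, and we are done.

Otherwise assume $|V|\ge|U|$, and add the other nodes of $V$ to $T$ one at a time. Each addition changes $X_c$ by at most $16/n\le1/256$. If $X_c$ enters $[1/256,1/128]$, then at that point $\mathrm{val}(c)\ge X_cl_c/2$. If it does not, we reach $T=V$ with $X_c>1/128$, and then $\mathrm{val}(c)=X_cl_c(1-X_c)\ge pX_cl_c$. In both cases the value is $\Omega(|U||V|)$, and $\Gamma\le|U||V|$. $\square$

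Group the non-isolated nodes of each side by their degree, rounded up to a power of two. A *class pair* $\pi$ consists of a class of $U$ with rounded degree $D_1$ and a class of $V$ with rounded degree $D_2$. There are $O(\log^2n)$ class pairs.

Let $G_\pi$ be the network induced by $\pi$ with its isolated nodes removed. Its sides satisfy $|U_\pi|\le2m/D_1$ and $|V_\pi|\le2m/D_2$. Put
$$\Lambda_\pi=\max(1,D_1D_2/m),\qquad\tau_\pi=2^{12}\Lambda_\pi p.$$

**Lemma 8.** *Let $\tau_\pi\le1$. A family in $G_\pi$ with densities at least $\tau_\pi$ and total weight $F$ can be converted in polynomial time into a family in $G$ of value $\Omega(F/\Lambda_\pi)$.*

*Proof.* A co-cluster with $\rho_c\ge2p$ and $\mathrm{vol}(S)\mathrm{vol}(T)\le m|S||T|/2$ has $\mathrm{val}(c)\ge w(c)/4$. If $D_1D_2\le m/2$, this already applies to every member.

Otherwise put $r_1=D_1|U|/m$, $r_2=D_2|V|/m$ and $K_i=\max(1,\lfloor r_i/8\rfloor)$. Since $p\le2^{-12}$,
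$$K_1K_2\ge\frac{r_1r_2}{256}=\frac{D_1D_2}{256\,pm}\ge\frac{\Lambda_\pi}{512\,p}\ge8\Lambda_\pi.$$
Raising one integer at a time from $(1,1)$, we find $k_1\le K_1$ and $k_2\le K_2$ with $8\Lambda_\pi\le k_1k_2\le16\Lambda_\pi$.

Enlarge every $S$ by the factor $k_1$, using fresh nodes of degree at most $2m/|U|$. There are enough of these: at least $|U|/2$ nodes have such a degree, and $k_1|U_\pi|\le|U|/4$ when $k_1>1$. The new volume is at most $|S|D_1+2(k_1-1)|S|m/|U|\le2|S|D_1$. Enlarge every $T$ by the factor $k_2$ in the same way.

The product of the new volumes is at most $4|S||T|D_1D_2\le m\,k_1k_2|S||T|/2$. Density and weight fall by a factor of at most $16\Lambda_\pi$, so the density stays at least $2p$. The first sentence of the proof now applies. $\square$

The cut-and-pad algorithm computes the family of Lemma 7. For each class pair with $\tau_\pi\le1$ and at least one edge, it also runs GPA on $(G_\pi,\tau_\pi)$ and applies Lemma 8. It returns the most valuable of these families, whose value we denote by ALG.

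**Proof of Theorem 1.** Put $\gamma=1/6+\varepsilon/2$. Networks of bounded size are solved by exhaustive search. We may assume that every member $c$ of an optimal family has positive value.

For each member $c$, choose a class pair $\pi$ containing an $\Omega(1/\log^2n)$ fraction of its edges. Let $c_\pi=(S',T')$ be its restriction to $G_\pi$. Positivity gives $X_c<l_cm/(\mathrm{vol}(S)\mathrm{vol}(T))$. Also $\mathrm{vol}(S)\mathrm{vol}(T)\ge|S'||T'|D_1D_2/4$. Hence
$$\mathrm{val}(c)\le\frac{l_c^2}{\max\big(|S||T|,\ \mathrm{vol}(S)\mathrm{vol}(T)/m\big)}=O(\log^4n)\,\frac{w(c_\pi)}{\Lambda_\pi}. \tag{18}$$
We split the members into three groups.

- If $\rho_c<2p$, then $\mathrm{val}(c)\le2pz_c$ by (1).
- If $\rho_c\ge2p$ and $\rho_{c_\pi}<2n^\gamma\tau_\pi$, then $l_c\le2z_c$. So (18) gives $\mathrm{val}(c)=O(n^\gamma\log^4n)\,pz_c$.
- All other members have $\rho_{c_\pi}\ge2n^\gamma\tau_\pi$, and in particular $\tau_\pi\le1$.

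By Lemmas 1(a) and 7, the first two groups contribute $O(n^\gamma\log^4n)\,\mathrm{ALG}$.

For the third group, fix $\pi$. By (18) and Lemmas 6 and 8, the members assigned to $\pi$ contribute at most
$$O(n^\gamma\log^7n)\max(\mathrm{ALG},\,\Xi_\pi),\qquad\text{where }\ \Xi_\pi=\frac{\tau_\pi^{3/2}|U_\pi||V_\pi|}{\Lambda_\pi\sqrt n}.$$
We check that $\Xi_\pi=O(p\Gamma)$, using Lemma 1(b) and $p\le2^{-12}$.

- If $\Lambda_\pi>1$, then $|U_\pi||V_\pi|\le4m$ and $\tau_\pi^{3/2}\le\tau_\pi$. So $\Xi_\pi=O(pm/\sqrt n)$.
- If $\Lambda_\pi=1$ and $pn\ge1$, then $\Xi_\pi=O(p^{3/2}|U||V|/\sqrt n)=O(pm/\sqrt{pn})$.
- If $\Lambda_\pi=1$ and $pn<1$, then $|U_\pi||V_\pi|\le mn$. So $\Xi_\pi=O(pm)$.

Thus $\Xi_\pi=O(\mathrm{ALG})$ by Lemma 7. Summing over class pairs gives $\mathrm{OPT}=O(n^\gamma\log^9n)\,\mathrm{ALG}$, which is at most $n^{1/6+\varepsilon}\mathrm{ALG}$ for large $n$. $\square$

**Time complexity.** The algorithm makes one call to the Alon–Naor algorithm and $O(\log^2n)$ calls to GPA, so it runs in time $n^{O_\varepsilon(1)}$.

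## 7 RELATED WORK

EBMD and ABC are due to Kim et al. [18], who adapted the excess modularity density of Chen et al. [8]. Ghosh and Bassler [14] study a related bipartite objective with a tunable density exponent. These works analyze resolution and do not give approximation ratios.

Maximizing Barber's modularity is NP-hard [20], and additive approximations are known for it [16]. Weighted modularity admits no multiplicative approximation unless P = NP [11], whereas normalized modularity admits a constant ratio [19]. Charikar and Hu [7] approximate orthogonal nonnegative matrix factorization, which also selects disjoint blocks. Their guarantee is on the residual error, and does not give a ratio for the weight of the blocks.

The closest algorithmic work is the $O(n^{1/4+\varepsilon})$-approximation for densest $k$-subgraph by Bhaskara et al. [5]. It fixes a constant number of nodes and forms candidates from caterpillar-shaped patterns. Counting queries generalize that idea. Kawase and Miyauchi [17] obtain ratio $2n^{1/4}$ for the problem of Corollary 1. Their algorithm runs in nearly linear time and also handles edge weights.

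Several of our tools come from elsewhere. The dimensions and Lemma 2 follow Hrushovski [15] and Bays and Breuillard [4]. Independent copies play the role of the copy lemma of Zhang and Yeung [22]. Making progress by conditioning is the principle of global correlation rounding [2], and passing to common neighborhoods is familiar from dependent random choice [13]. Sweeping the parameter in $h-tH$ resembles the principal partition of a submodular function [21]. To our knowledge, Lemmas 4 and 5 and their use in Section 4.4 are new.

## 8 CONCLUSION

We showed that EBMD maximization without attribute constraints can be approximated within $n^{1/6+\varepsilon}$ in polynomial time. Under Hypothesis 1, the exponent $1/6$ cannot be lowered, so the objective forces a polynomial loss even before attributes are considered. The algorithm is of theoretical interest, and we make no claim about its practical speed. It remains open to bound its running time explicitly and to derive the lower bound from a worst-case assumption.
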